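# Does integration make a convex function more convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Light's $(p,a,b)$-convex functions are motivated by the idea that each antiderivative of a convex function is more convex than the previous one. We test this idea by fixing a bounded lottery and asking at which steps of the integration its certainty equivalent can go down. Up to finitely many elements, a set $B$ can consist of such steps if and only if $\sum 1/k<\infty$, where $k$ runs over the distinct values of $\lfloor\sqrt n\rfloor$, $n\in B$. Thus the certainty equivalent can fall at every large cube, but not at every large square. We also find, to leading order, how many integrations remove all such steps under bounded relative risk aversion, and we extend a moment inequality of Barlow, Marshall and Proschan to arbitrary bounded nonnegative random variables, with an optimal exceptional set.

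*Keywords:* convexity, repeated integration, certainty equivalents, log-concavity, exceptional sets.

## 1 Introduction

Let $f$ be convex on $[0,\infty)$, with $f(0)=0$ and $f>0$ elsewhere. Put $F_1=f$ and $F_{n+1}(x)=\int_0^xF_n(t)\,dt$. Light (2020) starts from the intuition that $F_{n+1}$ is more convex than $F_n$. Following Pratt (1964), this should mean that the certainty equivalents
$$c_n=F_n^{-1}\big(\mathbb EF_n(X)\big)$$
of a random loss $X$ increase with $n$. For example, $f(x)=x$ gives $c_n=\|X\|_n$. Light's Jensen-type inequality says that $c_n\ge\|X\|_n$ for every $f$, but it does not compare $c_{n+1}$ with $c_n$.

We ask for which sets of steps $n$ it is possible that $c_{n+1}<c_n$. Known results on log-concavity exclude such steps under shape assumptions on $f$. To our knowledge, the question has not been considered for general $f$. We answer it for bounded $X$ by a Müntz-type condition on the square roots of the steps, and we show how the answer depends on the lottery.

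We give two applications. The first concerns all lotteries at once: when relative risk aversion lies between $p$ and $q$, about $(q-p)^2/4$ integrations make the intuition correct, and the constant $1/4$ is optimal. The second removes the shape assumption from a classical moment inequality of reliability theory.

Section 2 states the main results, Section 3 contains the applications, and Section 4 is a summary. The longer proofs are in the Appendix.

## 2 The antiderivatives of a convex function

A *loss function* is a function $f$ as in the Introduction. A *lottery* is a bounded, nonnegative, nonconstant random variable $X$. We call $n\geq1$ a *reversal* if $c_{n+1}<c_n$, and we write $\mathcal R(f,X)$ for the set of reversals. Rescaling $X$ and the argument of $f$ preserves this set, so we usually take $X$ to be *normalized*, meaning $\|X\|_\infty=1$.

Let $\mu$ be the measure with $\mu([0,t])=f'_+(t)$. It charges every neighborhood of $0$, and
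$$M_n(x):=n!\,F_n(x)=\int(x-t)_+^n\,\mu(dt).$$
The function $F_n$ is $(n-1,0,b)$-convex for every $b>0$. Hence Theorem 1 of Light (2020) gives
$$c_n\ge\|X\|_n,\qquad M_n(x)/x^n\ \text{ is nondecreasing in }x.\tag{1}$$

For $x>0$, let $\tau_n(x)$ and $v_n(x)$ be the mean and variance of the probability measure $\mu_{n,x}(dt)=(x-t)_+^n\mu(dt)/M_n(x)$. Put
$$R_n(x)=M_{n+1}(x)/M_n(x)=x-\tau_n(x).$$
For $n\ge2$ we have $M_n'=nM_{n-1}$, and therefore
$$(\log M_n)'=\frac n{R_{n-1}},\qquad R_n'=n+1-n\frac{R_n}{R_{n-1}}=1-\frac{nv_{n-1}}{R_{n-1}^2}.\tag{2}$$
In particular $\tau_n$ is nondecreasing. So $0\le\tau_n\le\varepsilon_n:=\tau_n(1)$ on $(0,1]$, and $\varepsilon_n\to0$ because $0$ is in the support of $\mu$.

The next lemma explains why square roots appear. Bobkov and Madiman (2011, Section 5) use the same pair of tilted copies in the opposite direction, to derive concentration from moment inequalities.

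**Lemma 1.** *Let $Y\ge0$ be bounded and not almost surely zero. Put $m_j=\mathbb EY^j$, with $m_0=1$, and $r_j=m_{j+1}/m_j$. If $r_n/r_{n-1}>1+1/n$, then for every integer $1\le h\le n$,*
$$\log\frac{r_{n+h-1}}{r_{n-h}}\ge\frac1h\log\Big(1+\frac{h^2}n\Big).$$

**Proof.** The case $h=1$ is the hypothesis, so let $n\ge h\ge2$. Let $Y_1,Y_2$ be independent with law $y^n\,\mathbb P(Y\in dy)/m_n$, and let $D=\log(Y_1/Y_2)$. Then $m_{n-j}m_{n+j}/m_n^2\ge\mathbb E\cosh(jD)$ for $1\le j\le n$, with equality if $j<n$. Since $\cosh(hz)-1\ge h^2(\cosh z-1)$, we get
$$m_{n-h}m_{n+h}/m_n^2\ge1+h^2/n.$$
The sequence $r_j$ is nondecreasing by the Cauchy–Schwarz inequality, so the left side is at most $(r_{n+h-1}/r_{n-h})^h$. ∎

For $B\subset\mathbb N$ put $B^{1/2}=\{\lfloor\sqrt n\rfloor:n\in B\}$. We call $B$ *thin* if
$$\sum_{k\in B^{1/2}}\frac1k<\infty.$$
We call $B$ *attainable for $X$* if $B\setminus\mathcal R(f,X)$ is finite for some loss function $f$. The remaining results of this section are proved in the Appendix.

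**Theorem 1.** *(i) For every loss function $f$ and every lottery $X$, the set $\mathcal R(f,X)$ is thin.*

*(ii) For every thin set $B$ there is a strictly convex $C^2$ loss function $f$ such that $B\setminus\mathcal R(f,X)$ is finite for every normalized lottery that satisfies, for some $C$,*
$$\mathbb P(X>1-\epsilon)\ge e^{-C/\epsilon}\quad\text{for all }0<\epsilon\le1.\tag{3}$$

*(iii) If a normalized lottery satisfies (3) for no $C$, then some thin set is not attainable for it.*

**Remark 1.** Every finitely supported normalized lottery satisfies (3), and so does the uniform distribution. A thin set has $\sum_{n\in B}1/n<\infty$, so reversals have density zero. Thinness is stronger than this: $\{\lfloor k^\gamma\rfloor:k\ge1\}$ is thin exactly when $\gamma>2$.

We deduce Theorem 1 from a result about individual lotteries. For a normalized $X$ and $s\geq 1$, let
$$N_s=\|X\|_s,\qquad H_s=\mathbb E\Big[\frac{X^s}{\mathbb EX^s}\log\frac{X^s}{\mathbb EX^s}\Big].$$
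The function $\psi(s)=\log\mathbb EX^s$ is convex and $H_s=s\psi'(s)-\psi(s)$. Thus $H_s$ is nondecreasing and $(\log N_s)'=H_s/s^2$. Integrating gives
$$H_s\le2s\log(N_{2s}/N_s)\le H_{2s}.\tag{4}$$
Since $N_s\to1$, it follows that $H_s=o(s)$. We write $\lambda(E)=\int_{E\cap[1,\infty)}ds/s$ for logarithmic measure.

**Theorem 2.** *Let $X$ be a normalized lottery and let $B\subset\mathbb N$.*

*(i) If $B$ is attainable for $X$, then $\lambda\big(\bigcup_{n\in B}[n,\,n+\sqrt n+H_n]\big)<\infty$.*

*(ii) If $\lambda\big(\bigcup_{n\in B}[n,\,n+\sqrt n+H_{2n}]\big)<\infty$, then $B$ is attainable for $X$.*

*(iii) If $H_{2n}=O(\sqrt n+H_n)$, then the condition in (i) is necessary and sufficient.*

**Remark 2.** If $-\log X$ is a standard positive $\alpha$-stable variable, $0<\alpha<1$, then $\mathbb EX^s=e^{-s^\alpha}$ and $H_s=(1-\alpha)s^\alpha$. For this lottery, $\{\lfloor k^\gamma\rfloor:k\geq1\}$ is attainable exactly when $\gamma>\max\{2,1/(1-\alpha)\}$.

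The assumption that $X$ is bounded cannot be dropped.

**Proposition 1.** *There are a loss function and an unbounded $X\ge0$, with $\mathbb EF_n(X)<\infty$ for all $n$, whose reversals have upper density one.*

## 3 Applications

### 3.1 Risk aversion

By Pratt (1964), $c_{n+1}\ge c_n$ holds for all lotteries exactly when $F_{n+1}\circ F_n^{-1}$ is convex. The slope of this function at $F_n(x)$ is $F_n(x)/F_n'(x)$, so the condition says that $F_n$ is log-concave. A similar comparison between a function and its derivative underlies the theory of prudence (Kimball, 1990).

Integration preserves log-concavity (see Bagnoli and Bergstrom, 2005), so once the comparison holds it holds at every later step. In reliability theory this is the hereditary property of iterated failure rates. Arab, Hadjikyriakou and Oliveira (2018) discuss examples in which monotonicity appears only after some iterations.

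Theorem 1(ii), with $B$ infinite, shows that no $F_n$ need be log-concave. We now bound the number of integrations required when relative risk aversion is bounded.

**Theorem 3.** *Let $0\le p<q$ and $0<b\le\infty$.*

*(i) Suppose that the loss function $f$ is $C^2$ on $(0,b)$ and that $p\le xf''(x)/f'(x)\le q$ there. If $n\ge2+(q-p)^2/4$, then $F_n$ is log-concave on $(0,b)$. Hence $n$ is not a reversal for any lottery bounded by $b$.*

*(ii) The function $f(x)=x^{p+1}+x^{q+1}$ satisfies these bounds on $(0,\infty)$, and every positive integer $n<(q-p-1)^2/4-p$ is a reversal for some lottery.*

**Proof.** (i) Note that $n\ge3$. Fix $x\in(0,b)$. For $j\geq1$,
$$F_j(x)=\frac{x^j}{(j-1)!}\int_0^1(1-u)^{j-1}f'(xu)\,du.\tag{5}$$
Let $U$ have density proportional to $(1-u)^{n-1}f'(xu)$ on $(0,1)$. Put $S=1/(1-U)$ and $\rho=xUf''(xU)/f'(xU)$. By (5),
$$\frac{xF_{n-1}}{F_n}=(n-1)\mathbb ES,\qquad\frac{xF_{n-2}}{F_{n-1}}=(n-2)\frac{\mathbb ES^2}{\mathbb ES}.$$
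We can also compute these two ratios by differentiating (5) for $j=n$ and $j=n-1$. This gives
$$(n-1)\mathbb ES=n+\mathbb E\rho,\qquad(n-2)\mathbb ES^2=(n-1)\mathbb ES+\mathbb E[\rho S].$$
With $a=\mathbb ES\ge1$ and $y=(n-2)\operatorname{Var}S$, it follows that $\operatorname{Cov}(\rho,S)=y-a^2+a$.

Suppose that $(\log F_n)''(x)>0$. Then $F_{n-2}F_n>F_{n-1}^2$ at $x$, which means $y>a^2$. Since $z^2-z$ is increasing for $z\ge1$, we get $\operatorname{Cov}(\rho,S)>\sqrt y$. The Cauchy–Schwarz inequality then yields $\operatorname{Var}\rho>n-2$. This is impossible, because $\rho\in[p,q]$ has variance at most $(q-p)^2/4$.

(ii) Here $xf''/f'$ is a weighted average of $p$ and $q$. The function $F_n$ is a positive combination of $x^\alpha$ and $x^\beta$, where $\alpha=p+n$ and $\beta=q+n$. The ratio $\eta=xF_n'/F_n$ takes every value in $(\alpha,\beta)$, and
$$x^2(\log F_n)''=(\eta-\alpha)(\beta-\eta)-\eta.$$
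At $\eta=\sqrt{\alpha\beta}$ this equals $\eta\big((\sqrt\beta-\sqrt\alpha)^2-1\big)$. The assumption on $n$ gives $\beta-\alpha>1+2\sqrt\alpha$, so this value is positive. Thus $F_n/F_n'$ is strictly decreasing on some interval. By Jensen's inequality, $n$ is a reversal for every lottery supported there. ∎

### 3.2 Moment inequalities without shape assumptions

Barlow, Marshall and Proschan (1963) proved that
$$\mathbb EY^{n-1}\,\mathbb EY^{n+1}\le\Big(1+\frac1n\Big)(\mathbb EY^n)^2\tag{6}$$
when $Y\geq0$ has an increasing failure rate. Bobkov and Madiman (2011, Section 3) discuss later versions for log-concave densities. Inequality (6) says that the Taylor coefficients of the moment generating function are log-concave. For bounded $Y$ it survives, outside a thin set, with no assumption on the shape of the distribution.

**Theorem 4.** *Let $Y\ge0$ be bounded and not almost surely zero, and let $E$ be the set of $n\ge1$ for which (6) fails. Then*
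$$\sum_{k\in E^{1/2}}\frac1k\le7\log\frac{\|Y\|_\infty}{\mathbb EY}.$$
*Conversely, for every thin $B$ there is a $Y$ on $[0,1]$ for which (6) fails at all large $n\in B$.*

**Proof.** For each $k\in E^{1/2}$ choose $n\in E$ with $k^2\le n\le k^2+2k$. Lemma 1 with $h=k$ shows that $\log r_j$ increases by at least $k^{-1}\log(4/3)$ as $j$ runs through $[k^2-k,\,k^2+3k-1]$. These intervals are disjoint for distinct $k$ of the same parity. Since $\mathbb EY\le r_j\le\|Y\|_\infty$ and $2/\log(4/3)<7$, the bound follows.

For the converse, take the function constructed in the proof of Theorem 1(ii). It has $R_n'(1)\le-1$ for all large $n\in B$. Let $Y=1-T$, where the law of $T$ is proportional to $\mu$ on $[0,1]$. Then $r_n=R_n(1)$, and (2) shows that (6) fails. ∎

## 4 Summary

For a fixed bounded lottery, integration can lower the certainty equivalent only on a thin set of steps, and every thin set is attainable. For an individual lottery with $H_{2n}=O(\sqrt n+H_n)$, we have characterized the attainable sets. For other individual lotteries, a gap remains between the two conditions of Theorem 2. If relative risk aversion lies in $[p,q]$, the worst-case number of integrations needed to remove all reversals is $(q-p)^2/4+O(q+1)$.

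## 5 Appendix

Except in the proof of Proposition 1, $X$ is normalized. When $n$ is fixed we write $c=c_n$. For $n\ge2$ define
$$\Phi_n(x)=M_{n+1}(x)-M_{n+1}(c)-\frac{n+1}nR_{n-1}(c)\big(M_n(x)-M_n(c)\big).$$
Then $\Phi_n(c)=0$, and $n$ is a reversal exactly when $\mathbb E\Phi_n(X)<0$. Differentiation and (2) give
$$\Phi_n'(x)=(n+1)M_{n-1}(x)\big(R_{n-1}(x)-R_{n-1}(c)\big),\qquad\Phi_n(0)=\frac{M_n(c)R_{n-1}(c)R_n'(c)}n.\tag{7}$$

We bound the exceptional set by the total variation of a monotone quantity. This device is familiar from Wiman–Valiron theory (see Hayman, 1974).

**Lemma 2.** *Let $0<L_n=o(n)$ for $n\in B$. Suppose that a finite measure $\nu$ and a constant $\kappa>0$ satisfy $\nu([n-L_n,n+L_n])\ge\kappa L_n/n$ for all large $n\in B$. Then for every $D\ge1$,*
$$\lambda\Big(\bigcup_{n\in B}[n-DL_n,\,n+DL_n]\Big)<\infty.$$
*In particular, this conclusion holds if $\lambda(\bigcup_{n\in B}[n,n+L_n])<\infty$.*

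**Proof.** Discard finitely many $n$, so that the hypothesis and $6DL_n\le n$ always hold. By Vitali's covering lemma, any finite family of the intervals $J_n=[n-DL_n,n+DL_n]$ has a disjoint subfamily whose threefold dilations cover its union. The dilation of $J_n$ has logarithmic measure at most $12DL_n/n\le12D\nu(J_n)/\kappa$. So every finite union has logarithmic measure at most $12D\nu(\mathbb R)/\kappa$. For the last assertion, let $\nu$ be the restriction of $\lambda$ to $\bigcup_{n\in B}[n,n+L_n]$. ∎

**Proof of Theorem 2(i).** It suffices to treat $B=\mathcal R(f,X)$.

*Step 1: the certainty equivalents move slowly.* By (1), $c_n\to1$, and so $R_n(c_n)\to1$. The numbers $A_n=\mathbb EM_n(X)$ are the moments of a finite measure on $[0,1]$ whose support contains $1$. Hence $A_{n+1}/A_n\to1$. By (1),
$$(n+1)\Big|\log\frac{c_{n+1}}{c_n}\Big|\le\Big|\log\frac{M_{n+1}(c_{n+1})}{M_{n+1}(c_n)}\Big|=\Big|\log\frac{A_{n+1}}{A_nR_n(c_n)}\Big|\to0.$$
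Thus $|c_{n+1}-c_n|=o(1/n)$.

*Step 2: a monotone sequence.* For $x\in[3/4,1]$ let $\bar\tau_n(x)$ be the mean of $\mu_{n,x}$ conditioned on $[0,1/2]$. Then
$$|\tau_n(x)-\bar\tau_n(x)|\le\mu_{n,x}((1/2,1])\le\frac{\mu([0,1])}{\mu([0,1/4])}\Big(\frac23\Big)^n.\tag{8}$$
For $i<j$ and $x,y\in[3/4,1]$ we have
$$y-x\le\frac{j-i}{4i}\quad\Longrightarrow\quad\bar\tau_j(y)\le\bar\tau_i(x).\tag{9}$$
Indeed, the hypothesis gives $i(y-t)\le j(x-t)$ for $t\in[0,1/2]$. So the likelihood ratio $(y-t)^j/(x-t)^i$ is nonincreasing there.

By Step 1 and (9), the sequence $\sigma_n=\bar\tau_n(c_n)$ is nonincreasing for $n\ge n_0$. Therefore $\nu=\sum_{j\ge n_0}(\sigma_j-\sigma_{j+1})\delta_j$ is a finite measure.

For $n^{-1/2}\le u\le1/100$, let $\Omega(n,u)$ be the oscillation of $\tau_m(x)$ over the pairs $(m,x)$ with
$$|m-n|\le2nu,\qquad|x-c_n|\le u,\qquad x\le1.$$
Put $L=\lceil10nu\rceil$. For large $n$, uniformly in $u$, Step 1 gives $|c_{n\pm L}-c_n|\le u/2$. Each such pair therefore satisfies $|x-c_{n\pm L}|\le3u/2$, $|m-(n\pm L)|\ge8nu$ and $m\le1.02n$. By (9), $\sigma_{n+L}\le\bar\tau_m(x)\le\sigma_{n-L}$. Together with (8), this yields
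$$\Omega(n,u)\le\nu([n-L,n+L])+O\big((2/3)^{n/2}\big).\tag{10}$$

We claim that for large $n\in B$ there are numbers $u_n\to0$ with
$$u_n\ge\max\{n^{-1/2},\,H_n/(2n)\},\qquad\Omega(n,u_n)\ge u_n/4.\tag{11}$$
Given the claim, (10) shows that Lemma 2 applies with $L_n=\lceil10nu_n\rceil$. Since $L_n\ge\sqrt n+H_n$, part (i) follows. The next two steps prove the claim.

*Step 3: the case $H_n<2\sqrt n$.* Since $n$ is a reversal, $\Phi_n$ takes a negative value on $[0,1]$. By (7), some $x\in(0,1]$ satisfies
$$(R_{n-1}(x)-R_{n-1}(c))(x-c)<0.$$
Hence $|x-c|<|\tau_{n-1}(x)-\tau_{n-1}(c)|\le\varepsilon_{n-1}$. If $|x-c|\ge n^{-1/2}$, take $u_n=|x-c|$.

Otherwise take $u_n=n^{-1/2}$. There is a point $y$ between $x$ and $c$ with $R_{n-1}'(y)<0$. Let $Y=y-T$, where the law of $T$ is proportional to $\mu$ on $[0,y)$, so that $r_j=R_j(y)$. By (2), Lemma 1 applies at the index $n-1$. With $h=\lceil\sqrt n\rceil$ it gives $R_{n+h-2}(y)\ge2^{1/h}R_{n-h-1}(y)$. Since $R_{n-h-1}(y)\to1$, for large $n$ we have
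$$\tau_{n-h-1}(y)-\tau_{n+h-2}(y)\ge\frac1{2\sqrt n}.$$
Both indices are within $2\sqrt n$ of $n$, so (11) holds.

*Step 4: the case $H_n\ge2\sqrt n$.* Put $Z=M_n(X)/M_n(c)$ and $Z_0=X^n/\mathbb EX^n$. Both have mean one, and
$$\mathbb E[Z\log Z]\ge\mathbb E[Z\log Z_0]\ge\mathbb E[Z_0\log Z_0]=H_n.$$
The first inequality is the nonnegativity of relative entropy. The second is Chebyshev's association inequality under $Z_0\,d\mathbb P$, since $Z/Z_0$ and $\log Z_0$ are nondecreasing functions of $X$.

By (2), $\log Z\le2n(X-c)_+$ for large $n$. Hence $w:=\mathbb E[Z(X-c)_+]$ satisfies
$$n^{-1/2}\le H_n/(2n)\le w\le1-c.$$
By (1), $\mathbb E[Z(c-X)_+]\le\max_{0\le x\le c}(x/c)^n(c-x)\le1/n$. The reversal means that $\mathbb E[ZR_n(X)]<R_n(c)$. Thus, for large $n$,
$$\mathbb E\big[Z(\tau_n(X)-\tau_n(c))\big]>\mathbb E[Z(X-c)]\ge w-1/n\ge3w/4.\tag{12}$$

Suppose that $\tau_n(c+u)-\tau_n(c)\le u/4$ for all $u\in[w,1-c]$. As $\tau_n$ is nondecreasing, we would have $\tau_n(x)-\tau_n(c)\le(w+(x-c)_+)/4$ on $(0,1]$. The left side of (12) would then be at most $w/2$, a contradiction. So some $u_n\in[w,1-c]$ satisfies (11). ∎

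For the converse we first construct a loss function whose antiderivatives are strongly log-convex on prescribed intervals.

**Lemma 3.** *Let $\xi:[1,\infty)\to(0,1]$ be nondecreasing and $C^1$, with $\xi(s)\to1$ and $s\xi'(s)\to0$. Suppose that $\sqrt n\le L_n=o(n)$ for $n\in B$ and that $\lambda(\bigcup_{n\in B}[n,n+L_n])<\infty$. Then there is a strictly convex $C^2$ loss function such that, for all large $n\in B$,*
$$R_{n-1}'(x)\le-1\ \text{ and }\ R_n'(x)\le-1\qquad\text{whenever }x\le1\text{ and }|x-\xi(n)|\le4L_n/n.$$

**Proof.** By Lemma 2, the set $G=\bigcup_{n\in B}[n-10L_n,n+10L_n]$ has finite logarithmic measure. Let $K=324$ and
$$\theta(s)=\int_s^\infty\Big(\frac{K\mathbf 1_G(r)}r+\frac1{r^2}\Big)dr.$$
This function is continuous and decreases strictly to $0$. Choose $s_0$ so that $\theta(s)\le1/8$, $\xi(s)\ge7/8$ and $s\xi'(s)\le1/4$ for $s\ge s_0$. Define a continuous function $V$ on $(0,\infty)$ by $V=0$ on $[\theta(s_0),\infty)$ and
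$$V'(\theta(s))=\frac s{\xi(s)-\theta(s)}\qquad(s>s_0).$$
Since $\theta(s)\ge1/s$, we have $V'(t)\ge1/t$ near $0$, so $V(0+)=-\infty$. Define $f$ by $f''=e^V$ and $f(0)=f'(0)=0$.

Let $n\in B$ be large, let $x$ be as in the statement, and let $m\in\{n-2,n-1\}$. The estimates below are uniform in $x$. The density of $\mu_{m,x}$ is proportional to $e^W$, where $W(t)=V(t)+m\log(x-t)$. For $s>s_0$,
$$W'(\theta(s))=\frac{m\,(e^{g(s)}-1)}{x-\theta(s)},\qquad g(s)=\log\frac sm+\log\frac{x-\theta(s)}{\xi(s)-\theta(s)}.$$

We first locate a maximum of $W$. This function tends to $-\infty$ at $0$, decreases on $[\theta(s_0),x)$, and has a negative left derivative at $\theta(s_0)$. So it attains its maximum at some $\theta(s_*)$ with $s_*>s_0$ and $g(s_*)=0$. Both $x-\theta(s_*)$ and $\xi(s_*)-\theta(s_*)$ are at least $3/4$, whence
$$\Big|\log\frac{s_*}m\Big|\le\frac43|x-\xi(s_*)|\le\frac43|x-\xi(m)|+\frac13\Big|\log\frac{s_*}m\Big|.$$
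Thus $|\log(s_*/m)|\le8L_n/n+O(1/n)$, and $|s_*-n|\le9L_n$. It follows that $J=[s_*,s_*+\sqrt{n/K}]$ lies in $G$.

Next we show that $W$ is nearly flat on $\theta(J)$. On $J$ we have $-\theta'=(1+o(1))K/n$ and
$$g'=\frac1s-\frac{\xi'}{\xi-\theta}+\theta'\Big(\frac1{\xi-\theta}-\frac1{x-\theta}\Big)=\frac{1+o(1)}n.$$
So the interval $\theta(J)$ has length $(1+o(1))\sqrt{K/n}$, and $|W'|\le(1+o(1))\sqrt{n/K}$ on it. Hence $W\ge\max W-1-o(1)$ on $\theta(J)$.

Consequently the density of $\mu_{m,x}$ is everywhere at most $3\sqrt{n/K}$. A density bounded by $d$ has variance at least $1/(12d^2)$, so $v_m(x)\ge K/(108n)=3/n$. Since $R_m(x)\le1$, (2) gives $R_{m+1}'(x)\le1-3(n-1)/n\le-1$. ∎

**Lemma 4.** *Fix $f$ and $X$. Put $\ell_n=\sqrt n+H_{2n}$ and*
$$I_n=[N_ne^{-3\ell_n/n},\,N_ne^{3\ell_n/n}]\cap[0,1].$$
*Every sufficiently large $n$ for which $R_{n-1}'\le-1$ and $R_n'\le-1$ on $I_n$ is a reversal.*

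**Proof.** For large $n$, (2) gives $xM_n'(x)/M_n(x)\le3n/2$ on $[N_n,1]$. So $M_n(x)\le M_n(N_n)(x/N_n)^{3n/2}$ there. Let $y=N_ne^{2\ell_n/n}$. By (1) and (4),
$$\mathbb E[M_n(X);X>y]\le M_n(N_n)\Big(\frac{N_{2n}}{N_n}\Big)^{2n}\Big(\frac{N_n}y\Big)^{n/2}\le e^{-\sqrt n}M_n(c).$$
This implies $M_n(c)\le2M_n(y)$. By (1), $N_n\le c\le2^{1/n}y$, so $c\in I_n$. Let $z_n$ be the left endpoint of $I_n$. Again by (1), $M_n(x)\le e^{-\sqrt n}M_n(c)$ for $x<z_n$.

By (7), $\Phi_n\le0$ on $I_n$, and $\Phi_n(0)\le-M_n(c)/(2n)$. The definition of $\Phi_n$ gives $\Phi_n(x)\le\Phi_n(0)+M_n(x)$ on $[0,1]$. Using this last bound outside $I_n$, we obtain
$$\frac{\mathbb E\Phi_n(X)}{M_n(c)}\le-\frac{\mathbb P(X<z_n)}{2n}+2e^{-\sqrt n}.$$
The right side is negative for large $n$, because $z_n\to1$ and $\mathbb P(X<1)>0$. ∎

**Proof of Theorem 2(ii) and (iii).** Apply Lemma 3 with $\xi(s)=N_s$ and $L_n=\ell_n$. This is allowed because $s\xi'(s)=N_sH_s/s\to0$. For large $n$, every point of $I_n$ is within $4\ell_n/n$ of $N_n$, so Lemma 4 proves (ii). Under the assumption of (iii), Lemma 2 shows that the conditions in (i) and (ii) are equivalent. ∎

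**Proof of Theorem 1.** (i) Let $B=\mathcal R(f,X)$. For each $k\in B^{1/2}$ choose $n\in B$ with $\lfloor\sqrt n\rfloor=k$. The interval $[n,n+\sqrt n]$ lies in $[k^2,(k+2)^2)$ and has logarithmic measure at least $1/(4k)$. No point belongs to more than two of the chosen intervals. By Theorem 2(i), $B$ is thin.

(ii) Choose $\omega(k)\ge1$ with $\omega(k)\to\infty$ and $\sum_{k\in B^{1/2}}\omega(k)/k<\infty$. Put $L_n=\omega(\lfloor\sqrt n\rfloor)\sqrt n$, which is $o(n)$ along $B$. The intervals $[n,n+L_n]$ with $\lfloor\sqrt n\rfloor=k$ have a union of logarithmic measure at most $5\omega(k)/k$. So Lemma 3 applies with $\xi\equiv1$. Let $f$ be the function it provides.

If $X$ satisfies (3), then $\mathbb EX^s\ge(1-s^{-1/2})^se^{-C\sqrt s}$. Thus $-\log N_s=O(s^{-1/2})$, and $H_s=O(\sqrt s)$ by (4). Hence $I_n\subset[1-4L_n/n,1]$ for large $n\in B$, and Lemma 4 applies.

(iii) We first check that $H_s=O(\sqrt s)$ implies (3). In that case $-\log N_s=\int_s^\infty H_rr^{-2}dr\le C/\sqrt s$ for some $C\ge1$. Therefore
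$$e^{-C\sqrt s}\le\mathbb EX^s\le e^{-\epsilon s}+\mathbb P(X>1-\epsilon).$$
Taking $s=(2C/\epsilon)^2$ gives (3) with constant $4C^2$.

So if (3) fails, $H_s/\sqrt s$ is unbounded. Since $H_s$ is nondecreasing and $o(s)$, there are integers $n_j$ with $n_{j+1}>2n_j$ such that $h_j=\lfloor H_{n_j}\rfloor$ lies in $[2^j\sqrt{n_j},\,n_j]$. Let $B$ consist of the integers $n_j+ih_j$ with $j\ge1$ and $0\le i\le n_j/h_j$. Then
$$\sum_{n\in B}n^{-1/2}\le\sum_j2\sqrt{n_j}/h_j<\infty,$$
so $B$ is thin. But the intervals $[n,n+H_n]$, $n\in B$, cover every $[n_j,2n_j]$. By Theorem 2(i), $B$ is not attainable. ∎

**Proof of Proposition 1.** Write $A_n=\mathbb EM_n(X)$. Say that $y$ *witnesses* $n$ if $M_n(y)<A_n$ and $M_{n+1}(y)>A_{n+1}$. For a loss function this gives $c_{n+1}<y<c_n$. We build $\mu$ and the law of $X$ in stages, starting from $\mu=\delta_1$ and $X=0$. Both are finitely supported at each stage.

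At stage $j$, let $2t$ be the smallest point in the support of $\mu$, and fix $r>\max X$. For a small $w>0$ and a large $x$, add $w\delta_t+2we^x\delta_{x-r}$ to $\mu$, and move probability $e^{-x}$ from $0$ to $x$ in the law of $X$. As $x\to\infty$, the new $A_n$ converges to
$$A_n^{\rm old}+w\,\mathbb E(X^{\rm old}-t)_+^n+2wr^n=2wr^n(1+O(\gamma^n))$$
for some $\gamma<1$. After increasing $\gamma<1$ if necessary, the new $M_n(y)$ equals $w(y-t)^n(1+O(\gamma^n))$, uniformly for $y\in[t+r,t+2r]$ and $x>t+3r$.

Hence there is an $n_j\ge j$, depending on $w$, such that each $n\ge n_j$ is witnessed by $t+2^{1/(n+1/2)}r$ once $x$ is large enough. Choosing first $w$ and then $x$, we can arrange that:

- every $n\in[n_j,jn_j]$ is witnessed;
- $w\le2^{-j}$, $e^{-x}\le2^{-j-1}$ and $x-r\ge j$;
- each of $A_1,\dots,A_j$ increases by at most $2^{-j}$;
- each of the finitely many witnessing inequalities from earlier stages keeps more than half of its original gap.

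The limiting measure $\mu$ is locally finite and charges every neighborhood of $0$, so it defines a loss function. By monotone convergence all $A_n$ are finite and all witnesses persist. Thus every integer in $\bigcup_j[n_j,jn_j]$ is a reversal. ∎
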